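# How Much Unlabeled Data Does Self-Training over Contrastive Features Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training over contrastive features uses one unlabeled sample many times: first to learn a representation, and then in every round of pseudolabeling. Its analysis by Garg et al. takes this sample to be infinite. We ask how large it has to be. Consider Gaussian target classes with an arbitrary common covariance. Suppose that linear pretraining returns $k$ features, the best linear head has correlation $\rho$ with the target labels, and the source-trained head has correlation $\varepsilon$. In the proportional limit, we show that (i) plain hard-label self-training, reusing the same $n$ examples throughout, nearly reaches the best head once $n\gtrsim k/(\rho\varepsilon)^4$; and (ii) below a constant multiple of this size, no pseudolabeling scheme on the whitened features improves a weak head by more than a factor $\sqrt2$ in any fixed number of rounds. The initial head may be arbitrarily close to chance. Our proof shows that the confirmation bias created by reuse is monotone, and that this prevents it from cancelling the signal.

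## 1 Introduction

A classifier trained on a source domain often relies on features that stop being predictive on the target. Contrastive learning and self-training both use unlabeled target data to address this problem. Garg et al. [1] found that running the second after the first, a pipeline they call STOC, beats either method alone. They also identified a division of labor. Pretraining raises the *ceiling*, meaning the performance of the best linear head, and it amplifies the invariant feature. Self-training then moves the source-trained head toward that ceiling.

Their theory assumes infinitely many unlabeled examples. This hides a defining property of the pipeline, which is that the same examples are used at every stage. With a finite sample, each example helps to fit the classifier that assigns its next pseudolabel, so mistakes reinforce themselves. The effect accumulates over rounds, and a weak initial head needs many rounds. The guarantees for iterated self-training that we know of avoid this difficulty by using fresh batches, an accurate initial classifier, or a corrected update.

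In this paper, we determine the cost of closing the gap to the ceiling. With $k$ features, ceiling $\rho$ and initial correlation $\varepsilon$, the required number of unlabeled examples is

$$n\asymp \frac{k}{(\rho\varepsilon)^4}.$$

Ordinary hard pseudolabels with a least-squares refit attain this order, with no sample splitting and no logarithmic loss. Soft labels, confidence thresholds and momentum cannot improve it.

Next, we explain why reuse is affordable. Its entire effect on an example is a weighted sum of that example's earlier pseudolabels. We prove that the weights are nonnegative for as many rounds as we need. A Gaussian comparison then controls their effect far more precisely than a uniform convergence bound does.

Finally, we apply the law to the two settings of [1]. Under distribution shift, amplifying the invariant feature by a factor $a$ is worth a factor $a^4$ in unlabeled data. Without shift, and with $m\ll k$ labels, the threshold is $m^2n\asymp k^3$.

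Section 2 gives the setup, Section 3 the main results and Section 4 the ideas behind them. Sections 5 and 6 discuss consequences and prior work. The remaining proofs are in the appendix.

## 2 Setup and Preliminaries

**Task.** We observe $n$ independent target examples

$$x_i\sim\mathcal N(y_i\mu,\Sigma),\qquad y_i\sim\mathrm{Unif}\{-1,1\}.$$

The input dimension, the mean $\mu$ and the possibly singular covariance $\Sigma$ are arbitrary. This includes the target distribution of [1]. The examples form the rows of $\mathbf X$, and $\mathbf y$ is the hidden label vector. On $\mathbb R^n$ we use $\langle\mathbf u,\mathbf v\rangle=\frac1n\sum_iu_iv_i$. We measure a vector of scores by

$$\operatorname{cor}(\mathbf f)=\langle\mathbf y,\mathbf f\rangle/\|\mathbf f\|.$$

**Pretraining.** A linear encoder $\Phi$ with $k$ outputs and a head $h_0\in\mathbb R^k$ (the *probe*) are computed from $\mathbf X^\top\mathbf X$ and from any data independent of the target sample. The source distribution is unrestricted.

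This covers the linear Barlow Twins encoder of [1], at any width, trained on source data pooled with the very sample used for self-training. Indeed, after averaging over their augmentations, that objective depends on the data only through second moments.

We assume that $\mathbf X\Phi^\top$ has rank $k$, and let $\mathbf P$ project onto its column space. The initial scores $\mathbf f_0$ are $\mathbf X\Phi^\top h_0$, scaled to unit norm.

**Methods.**

1. *Hard-label self-training* labels all $n$ examples and refits the head by least squares:
$$\mathbf f_{t+1}=\mathbf P\operatorname{sgn}(\mathbf f_t),\qquad \operatorname{sgn}(0)=0. \tag{1}$$
On features whitened over the target sample, the new head is simply the average of feature times pseudolabel. This differs from the exponential-loss gradient step analyzed in [1].

2. A *general pseudolabeling scheme* computes
$$\mathbf f_{t+1}=\mathbf P\,\Psi_t(\mathbf f_0,\dots,\mathbf f_t).$$
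Each $\Psi_t$ is a fixed function of at most linear growth, applied to every example separately. It must be almost surely continuous under the limiting law of its input, which Proposition 3 identifies. The output is any fixed linear combination of the iterates with nonvanishing norm. This class includes soft labels, confidence thresholds, and gradient steps with momentum on whitened features.

**Three parameters.** We let $n\to\infty$ and assume that, in probability,

$$k/n\to\delta\in(0,1),\qquad \|\mathbf P\mathbf y\|\to\rho,\qquad \operatorname{cor}(\mathbf f_0)\to\varepsilon\in(0,\rho).$$

The ceiling $\|\mathbf P\mathbf y\|$ is the largest correlation that any head attains.

## 3 Self-Training on a Reused Sample Obeys a Fourth-Power Law

**Theorem 1 (Hard labels reach the ceiling).** *For every $\kappa\in(0,1/4]$ there is a constant $C_\kappa$, depending only on $\kappa$, with the following property. If*

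$$1/\delta\ge C_\kappa(\rho\varepsilon)^{-4},$$

*then for every fixed $t\ge C_\kappa(\rho\varepsilon)^{-2}$, the correlation of the iterate (1) converges in probability to a limit of at least $(1-\kappa)\rho$.*

*There is also a universal constant $C$ such that the following holds. If $\mathbf P\mathbf y=\mathbf y$ almost surely and $1/\delta\ge C\varepsilon^{-4}$, then with probability tending to one, $\mathbf f_t=\mathbf y$ for all $t\ge C\varepsilon^{-2}+\log_2n$.*

**Theorem 2 (No pseudolabeling scheme needs much less data).** *Suppose that $\varepsilon\le1/5$ and*

$$2\le1/\delta\le\tfrac1{40}(\rho\varepsilon)^{-4}.$$

*After any fixed number of rounds, the limiting correlation $r$ of any general pseudolabeling scheme satisfies*

$$r^2\le\varepsilon^2\left(1+\frac{32(\rho\varepsilon)^4}{\delta}\right)<2\varepsilon^2.$$

Thus a weak probe gains almost nothing well below the threshold, and it gains almost everything available well above it.

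**Performance on new examples.** The theorems concern the unlabeled sample itself. Suppose the encoder has full width or is independent of that sample. Standard covariance concentration then shows that sample and population correlations differ by $O(\sqrt\delta)$, uniformly over heads. Theorem 1 therefore transfers to new examples.

## 4 Theoretical Analysis and Intuitions

### 4.1 An Intuitive Story: A Race Between Learning and Forgetting

We begin with a heuristic, taking $\rho=1$. With infinite data, one round changes a small correlation $r$ to about $r+r^3/3$. Leaving the initial correlation therefore takes about $\varepsilon^{-2}$ rounds.

With finite data, each refit adds an error of size $\sqrt\delta$. Successive errors point in nearly the same direction because the sample is reused. The probe is thus forgotten after about $\delta^{-1/2}$ rounds, and learning wins the race when $\delta\ll\varepsilon^4$.

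The difficulty is that, at this sample size, the error in one round has order $\varepsilon^2$ while the gain has order $\varepsilon^3$. Bounding the error uniformly over classifiers would require $\delta\ll\varepsilon^6$. We must show that the error along the actual trajectory is nearly orthogonal to the labels.

### 4.2 Reuse Gives Each Example a Memory of Its Pseudolabels

We describe a typical example by scalar random variables, with inner products in $L^2$. Let $Y$ be a uniform sign, and let $N,G_0,G_1,\dots$ be standard Gaussians, all independent. Let $\mathcal L$ be their closed linear span. Write $\Pi$ for the projection onto $\mathcal L$, and $\Pi_G$ for the projection onto the span of the $G_j$. We call $\bar X=X-\Pi X$ the *nonlinear part* of $X$.

Put $\rho'=\sqrt{1-\rho^2}$ and $\tau_0=\varepsilon/\sqrt{\rho^2-\varepsilon^2}$, and define

$$S=\rho Y+\rho'N,\qquad S'=\rho'Y-\rho N,\qquad f_0=\frac{\tau_0S+G_0}{\sqrt{1+\tau_0^2}}.$$

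Given $f_0,\dots,f_t$, let $\psi_t=\Psi_t(f_0,\dots,f_t)$. Let $U_{t+1}$ be the normalized component of $\bar\psi_t$ orthogonal to $\bar\psi_0,\dots,\bar\psi_{t-1}$, and set

$$V_{t+1}=\sqrt\delta\,U_{t+1}+\sqrt{1-\delta}\,G_{t+1}.$$

If that component vanishes, we omit $U_{t+1}$ and $V_{t+1}$. Finally, let $f_{t+1}=P\psi_t$, where $P$ projects onto the span of $S$, $G_0$ and the $V_j$. This is a valid recursion because $\psi_t$ is orthogonal to $V_j$ for $j>t+1$.

**Proposition 3 (Scalar description).** *For every general scheme and fixed $t$, the empirical law of the rows of $(\mathbf y,\mathbf f_0,\dots,\mathbf f_t)$ converges in probability, in Wasserstein-2 distance, to the law of $(Y,f_0,\dots,f_t)$. Hard labels satisfy the continuity requirement. For them, no index is omitted and $f_t$ has a nonzero coefficient on $G_t$.*

Since $\bar f_t$ is a linear combination of $\bar\psi_0,\dots,\bar\psi_{t-1}$, we can write

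$$f_t=F_t+\sum_{s<t}\Gamma_{ts}\psi_s,\qquad F_t\in\mathcal L. \tag{2}$$

The first term is a multiple of the label plus Gaussian noise. The second is the example's memory of its own pseudolabels.

### 4.3 Confirmation Bias Is Monotone

For hard labels the coefficients in (2) are unique. Let $b_t=\sum_{s<t}\Gamma_{ts}$.

**Proposition 4 (Positive memory).** *Consider hard labels and $t\le\delta^{-1/2}$. Then $\Gamma_{t+1,s}\ge0$ for all $s\le t$. Moreover, there are $K_{ts}\ge0$ such that*

$$\Pi_G\psi_t=\sum_{s\le t}K_{ts}\,\Pi_GF_s,\qquad b_{t+1}\le\delta+\sum_{s\le t}K_{ts}b_s. \tag{3}$$

Consequently $\psi_t$ is an odd, coordinatewise nondecreasing function of $(F_0,\dots,F_t)$. It agrees with $\operatorname{sgn}F_t$ whenever $|F_t|>b_t$.

### 4.4 Monotone Memory Does Not Cancel the Signal

The next lemma bounds the bias of any such function. Its constant does not depend on the number of rounds.

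**Lemma 5 (Gaussian comparison).** *Let $Z_0,\dots,Z_t,W$ be centered and jointly Gaussian, with $\|Z_s\|=1$, $\|W\|\le1$ and $W\perp Z_t$. Let $\chi:\mathbb R^{t+1}\to[-1,1]$ be measurable, odd and coordinatewise nondecreasing, with $\chi(x)=\operatorname{sgn}x_t$ for $|x_t|>b$. Suppose that $\xi\in\mathbb R^{t+1}$ and $L\ge0$ satisfy*

$$|\xi_s-\xi_t\langle Z_s,Z_t\rangle|\le L\langle W,Z_s\rangle\quad\text{for all }s.$$

*Then*

$$\big|\mathbb E\chi(Z+\xi)-\mathbb E\operatorname{sgn}(Z_t+\xi_t)\big|\le2b\,(|\xi_t|+L).$$

*Proof.* Put $X_\pm=\xi_tZ_t\pm LW$ and $\xi^\pm_s=\langle X_\pm,Z_s\rangle$. Then $\xi^-\le\xi\le\xi^+$, with equality in coordinate $t$. By monotonicity, it suffices to prove the bound for $\xi^\pm$.

Let $H(x)=\chi(x)-\operatorname{sgn}x_t$ and $g(\lambda)=\mathbb EH(Z+\lambda\xi^\pm)$. Oddness gives $g(0)=0$. The Gaussian change-of-mean formula gives $g'(\lambda)=\mathbb E[X_\pm H(Z+\lambda\xi^\pm)]$. Write $\varphi$ for the standard normal density. Since $W$ and $Z_t$ are independent,

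$$|g'(\lambda)|\le2\int_{|z+\lambda\xi_t|\le b}(|\xi_tz|+L)\,\varphi(z)\,dz\le2b\,(|\xi_t|+L).$$

Integrating over $\lambda\in[0,1]$ finishes the proof. ∎

In our application, the Gaussian part of the score moves along an almost straight line at speed $\sqrt\delta$, and its velocity supplies $W$. If the signal gains $D$ per round, we may take $L$ of order $D/\sqrt\delta$. We also show that $b_t\lesssim t\delta$. The bias is then at most of order $t\sqrt\delta\,D$, which is a small fraction of the gain when $t\ll\delta^{-1/2}$.

## 5 Connecting the Law to Domain Adaptation and Semi-Supervised Learning

We now specialize to the distribution of [1], with full-width features. The invariant block has mean $\gamma yw^\star$ and covariance $\sigma_{\rm in}^2(I-w^\star w^{\star\top})$, where $w^\star=\mathbf 1/\sqrt{d_{\rm in}}$. The $d_{\rm sp}$ spurious coordinates equal $y$ on the source and are independent $\mathcal N(0,\sigma_{\rm sp}^2)$ on the target.

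We let $d_{\rm in}\to\infty$ with the other parameters fixed. Here $\mathbf P\mathbf y=\mathbf y$, and $\mathbf f_t=\mathbf y$ means that the invariant classifier has been recovered exactly. Appendix D contains the calculations.

**What is feature amplification worth?** Compared with the source-only classifier of [1], the population Barlow Twins probe multiplies the ratio of invariant to spurious weight by

$$a=\frac{4\sigma_{\rm sp}^2+1}{3\gamma^2+2\sigma_{\rm in}^2}.$$

The threshold is therefore

$$n\asymp k\left(1+\frac{\sigma_{\rm sp}^2d_{\rm sp}}{a^2\gamma^4}\right)^2,$$

with $a=1$ for the source-only classifier. When the spurious feature is strong, both initial classifiers are near chance, yet their requirements for unlabeled data differ by a factor of order $a^4$.

**Can self-training help without distribution shift?** Suppose that we have $m$ additional labeled target examples, with $k/m$ fixed. Take the probe to be their label-weighted mean in the whitened features. Then $\varepsilon^2=(1-\delta)\,m/(m+k)$. For $m\le k/24$ and $n\ge2k$, the threshold becomes

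$$m^2n\asymp k^3.$$

When $m$ and $n$ are both much larger than $k$, the probe is already near the ceiling, in line with the small semi-supervised gains reported in [1]. When labels are scarcer than features, large gains return, and doubling the labels is worth quadrupling the unlabeled data.

## 6 Connections to Prior Work

**Analyses of self-training.** Chen et al. [2] prove finite-sample guarantees for removing spurious features, starting from a sufficiently accurate classifier. Frei et al. [3] assume rotationally symmetric classes, fresh batches, and an initial error below a fixed constant. Oymak and Gulcu [4] analyze averaging updates with fresh samples, and Takahashi [5] gives a heuristic characterization in the proportional limit. Javanmard et al. [6] study repeated retraining through approximate message passing, whose updates include a memory correction.

The closest result is due to Davis, Díaz and Wang [7], who study iteration (1) for clustering with unknown covariance. They prove local convergence from an accurate start, which they obtain by a spectral method with sample size roughly quadratic in the dimension. The final contraction in our proof is an argument of the same kind. To our knowledge, Theorem 1 is the first guarantee for the uncorrected iteration on a reused sample that has the optimal dependence on an arbitrarily weak start.

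**Analyses of high-dimensional iterations.** Proposition 3 uses Bolthausen's conditioning method [8], in the form developed for orthogonally invariant matrices [9]. The function $\Xi$ in Appendix C is familiar from the state evolution in [9]. Theorem 2 is in the spirit of the lower bounds for first-order methods of Celentano, Montanari and Wu [10]. The exponent four can be anticipated from the theory of online gradient descent with information exponent four [11], where every step uses fresh data. The new ingredients that handle reuse and discontinuous labels are Proposition 4 and its use through Lemma 5.

Some restriction on the algorithm is necessary in Theorem 2. When $\mathbf P\mathbf y=\mathbf y$ exactly, lattice reduction recovers the labels up to sign from about $k$ examples [12].

## 7 Conclusion

In this model, the unlabeled data that self-training needs is determined by three properties of the pretrained model: its width, its ceiling and the quality of its probe. Width enters linearly, while the other two enter at the fourth power. Plain hard-label self-training achieves the optimal order among pseudolabeling schemes, despite reusing its data.

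Our analysis has limitations. It treats frozen linear features and Gaussian classes, and it takes $n\to\infty$ with $\delta$, $\rho$ and $\varepsilon$ fixed. The lower bound concerns schemes on whitened features whose number of rounds does not grow with $n$. The upper bound relies on a monotone pseudolabeling rule, so extending it to entropy minimization or the exponential loss remains open.

## Appendix A: Proofs for the Scalar Description

### A.1 Proof of Proposition 3

Say that a tuple of vectors *converges* if the empirical law of its rows converges in Wasserstein-2 distance, in probability. Inner products then converge as well. Convergence is preserved by:

- appending an independent standard Gaussian vector;
- taking linear combinations with convergent coefficients;
- perturbing a vector by $o_P(1)$ in norm;
- appending a rowwise function of linear growth that is almost surely continuous at the limit.

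The last property follows from the continuous mapping theorem and uniform integrability.

**Part 1: Symmetry.** Condition on $\mathbf y$, and let $O$ be orthogonal with $O\mathbf y=\mathbf y$. Then $O\mathbf X$ has the same law as $\mathbf X$ and the same Gram matrix. Hence $(O\mathbf PO^\top,O\mathbf f_0)$ has the same law as $(\mathbf P,\mathbf f_0)$.

Write $\mathbf y=\rho_n\mathbf s+\rho_n'\mathbf s'$ with nonnegative coefficients and unit vectors $\mathbf s\in\operatorname{range}\mathbf P$ and $\mathbf s'\in\ker\mathbf P$. If $\rho_n'=0$, choose $\mathbf s'$ uniformly in the kernel. Put $\boldsymbol\nu=\rho_n'\mathbf s-\rho_n\mathbf s'$, and let $\mathbf g_0$ be the normalized component of $\mathbf f_0$ orthogonal to $\mathbf s$. These vectors are defined with probability tending to one.

By invariance, $(\boldsymbol\nu,\mathbf g_0)$ is a uniform orthonormal pair in $\mathbf y^\perp$. Given these vectors and the coefficients above, $\mathbf P$ acts on $\{\mathbf y,\boldsymbol\nu,\mathbf g_0\}^\perp$ as a uniform projection of rank $k-2$.

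A uniform unit vector in a subspace of bounded codimension can be coupled to an independent standard Gaussian vector with error $o_P(1)$. Therefore $(\mathbf y,\boldsymbol\nu,\mathbf g_0)$ converges to $(Y,N,G_0)$.

**Part 2: One round.** Suppose that we have revealed orthonormal vectors converging to $(Y,N,G_0,(U_j,G_j)_{j\le t})$, and that:

- their span $\mathcal W$ is invariant under $\mathbf P$, whose revealed matrix on $\mathcal W$ converges to that of $P$;
- given everything revealed, $\mathbf P$ is a uniform projection of rank $k-O(1)$ on $\mathcal W^\perp$;
- each $\mathbf f_s$, $s\le t$, is within $o_P(1)$ of the vector $\tilde{\mathbf f}_s\in\mathcal W$ that has the same coefficients as $f_s$.

Let $\boldsymbol\psi=\Psi_t(\tilde{\mathbf f}_0,\dots,\tilde{\mathbf f}_t)$. This vector and the actual pseudolabels converge jointly to $(\psi_t,\psi_t)$, so they differ by $o_P(1)$.

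If index $t+1$ is omitted, the component of $\boldsymbol\psi$ outside $\mathcal W$ is $o_P(1)$, and we reveal nothing. Otherwise, its normalization $\mathbf u$ converges to $U_{t+1}$, and we reveal

$$\mathbf P\mathbf u=\delta_n\mathbf u+\sqrt{\delta_n(1-\delta_n)}\,\mathbf g.$$

By invariance, $\delta_n\to\delta$ and $\mathbf g$ is a uniform unit vector orthogonal to $\mathcal W$ and $\mathbf u$. On $\operatorname{span}(\mathbf u,\mathbf g)$, the matrix $\mathbf P$ projects onto $\sqrt{\delta_n}\mathbf u+\sqrt{1-\delta_n}\mathbf g$. On the remaining complement it is again conditionally uniform. Since $\mathbf P$ is a contraction, all three properties hold at $t+1$.

**Part 3: Hard labels.** Suppose that $f_t$ is a nonzero multiple of $G_t$ plus a function of $(Y,N,G_0,\dots,G_{t-1})$. This is true for $t=0$. Then $f_t\ne0$ almost surely, and $\psi_t$ is not affine in $G_t$.

Every element of $\mathcal L+\operatorname{span}(\psi_s:s<t)$ is affine in $G_t$, so $U_{t+1}$ exists. The coefficient of $V_{t+1}$ in $f_{t+1}$ is $\sqrt\delta\langle\psi_t,U_{t+1}\rangle\neq0$. This continues the induction. ∎

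### A.2 Proof of Proposition 4

**Part 1: An equation for the memory.** Let $\mathcal G$ be the linear isometry sending $U_j$ to $G_j$, and put $\omega=\sqrt{\delta(1-\delta)}$. By the definition of $P$,

$$P\bar\psi_r=\delta\bar\psi_r+\omega\,\mathcal G\bar\psi_r,\qquad P\mathcal G\bar\psi_r=\omega\bar\psi_r+(1-\delta)\,\mathcal G\bar\psi_r. \tag{4}$$

Write the component of $\psi_t$ in $\operatorname{span}(G_j:j\ge1)$ as $\sum_{r<t}\Lambda_{tr}\mathcal G\bar\psi_r$, and set $Q=\delta I+\omega\Lambda$. Then (4) gives

$$f_{t+1}=\langle S,\psi_t\rangle S+\langle G_0,\psi_t\rangle G_0+\sum_{r\le t}Q_{tr}\left(\bar\psi_r+\frac\omega\delta\,\mathcal G\bar\psi_r\right).$$

Thus $\Gamma_{t+1,r}=Q_{tr}$. The coefficients of $F_{t+1}$ on the variables $\mathcal G\bar\psi_r$ form row $t$ of

$$\frac\omega\delta Q-Q\Lambda=\frac{Q-Q^2}{\omega},$$

and $F_0$ has no such component.

By (2), $\psi_t=\chi_t(F_0,\dots,F_t)$, where

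$$\chi_t(x)=\operatorname{sgn}\Big(x_t+\sum_{s<t}\Gamma_{ts}\chi_s(x)\Big).$$

The Gaussian vector $(\Pi_GF_s)_{s\le t}$ is nondegenerate by Proposition 3, and it is independent of $(Y,N)$. Gaussian integration by parts gives the first identity in (3), with

$$K_{ts}=\partial_{x_s}\mathbb E\chi_t(F+x)\big|_{x=0}.$$

Define the strictly lower triangular matrix $J$ by $J_{tr}=K_{t,r+1}$. Comparing coefficients in that identity yields

$$Q=\delta I+J(Q-Q^2). \tag{5}$$

**Part 2: Positivity.** Equation (5) determines each row of the lower triangular matrix $Q$ from the earlier rows. On indices $0,\dots,t$ we have $J^{t+1}=0$, so its unique solution is

$$Q=\sum_{j=0}^tq_jJ^j,\qquad q_0=\delta,\qquad q_{j+1}=q_j-\sum_{i=0}^jq_iq_{j-i}.$$

By induction on $j$,

$$\delta\ge q_j\ge\delta-\delta^2j(j+1)/2\ge0\qquad\text{for }j\le\delta^{-1/2}.$$

Now suppose that rows $0,\dots,t$ of $\Gamma$ are nonnegative. Then $\chi_0,\dots,\chi_t$ are nondecreasing, so the corresponding rows of $K$ and $J$ are nonnegative. The series shows that $Q$ is nonnegative on these indices, and hence so is row $t+1$ of $\Gamma$.

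Finally, dropping $JQ^2\ge0$ in (5) and summing row $t$ gives the inequality in (3). ∎

## Appendix B: Proof of Theorem 1

Choose $M$ with $M/\sqrt{1+M^2}=1-\kappa/3$, and set

$$\theta=\sqrt\delta/(\rho\varepsilon)^2.$$

We take $\theta$ sufficiently small in terms of $\kappa$. In B.1–B.3, all constants depend only on $M$, and $O(\cdot)$ for random variables refers to the $L^2$ norm. Write

$$F_t=\sigma_t(\tau_tS+\tau_t'S'+Z_t),$$

where $\sigma_t>0$ and $Z_t$ is a unit Gaussian in the span of the $G_j$. In particular $Z_0=G_0$. Since $\tau_0\ge\varepsilon/\rho$ and $\varepsilon<\rho$,

$$\sqrt\delta\le\theta\rho^4\min(1,\tau_0^2). \tag{6}$$

### B.1 The Population Update

For a standard Gaussian $Z$ independent of $(Y,N)$, define

$$A(\tau)=\mathbb E[S\operatorname{sgn}(\tau S+Z)],\qquad B(\tau)=\mathbb E[Z\operatorname{sgn}(\tau S+Z)].$$

Put $w=\sqrt{1+\rho'^2\tau^2}$ and $u=\rho\tau/w$. Direct integration gives

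$$B=2\varphi(u)/w,\qquad A=\rho\int_{-u}^u\varphi+\rho'^2\tau B.$$

Using $\int_0^u\varphi=\varphi(u)(u+u^3/3+u^5/15+\cdots)$, the gain in one round is

$$D(\tau):=\frac{A(\tau)}{B(\tau)}-\tau=\rho w\left(\frac{u^3}3+\frac{u^5}{15}+\cdots\right).$$

Hence, for $0\le\tau\le M$ and uniformly in $\rho$,

$$c\rho^4\tau^3\le D(\tau)\le C\rho^4\tau^3,\qquad c\le B(\tau)\le1. \tag{7}$$

### B.2 The Reused Sample Retains the Population Gain

**Lemma 6.** *If $\tau_0,\dots,\tau_t\le M$, then $|\tau_{t+1}-\tau_t-D(\tau_t)|\le D(\tau_t)/2$.*

*Proof.* Assume the claim for all earlier rounds. Then $\tau_0\le\dots\le\tau_t$, and (7) gives $\tau_s^{-2}-\tau_{s+1}^{-2}\ge c\rho^4$ for $s<t$. Consequently,

$$t+1\le C(\rho\varepsilon)^{-2},\qquad(t+1)\sqrt\delta\le C\theta. \tag{8}$$

Proposition 4 therefore applies. Write $D=D(\tau_t)$. By (6) and (7),

$$\tau_t\sqrt\delta\le C\theta D. \tag{9}$$

**Part 1: The memory stays small.** Define

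$$\alpha_s=\langle Z_0,F_s\rangle,\qquad \beta_s=\max_{r\le s}b_r/\alpha_r.$$

Let $c_0$ be half the minimum of $(1+M^2)^{-1/2}$ and the lower bound on $B$ in (7). We show by induction on $s\le t+1$ that

$$\sigma_s\ge c_0,\qquad\langle Z_0,Z_s\rangle\ge\tfrac12,\qquad\beta_s\le\sqrt\delta. \tag{10}$$

This holds at $s=0$. Suppose that it holds through some $s\le t$. Since $\alpha_s\le\|F_s\|\le1+b_s$, we have $\alpha_s\le2$ and $b_s\le2\sqrt\delta$. By (3),

$$b_{s+1}\le\delta+\beta_s\sum_rK_{sr}\alpha_r=\delta+\beta_s\langle Z_0,\psi_s\rangle\le2\sqrt\delta. \tag{11}$$

Let $\psi_s^\circ=\operatorname{sgn}(\tau_sS+Z_s)$. Since $f_s\perp S'$, equation (2) gives $|\tau_s'|\le Cb_s$. Thus $\psi_s\ne\psi_s^\circ$ only when

$$|\tau_sS+Z_s|\le Cb_s(1+|S'|).$$

Any unit vector $X\in\mathcal L$ is a combination of $Y$, $N$, $Z_s$ and an independent standard Gaussian, with coefficients at most one in magnitude. Since $(1+|z|)\varphi(z)$ is bounded, the integral of $|X|$ over this event is $O(b_s)$. Hence

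$$\|\Pi(\psi_s-\psi_s^\circ)\|\le Cb_s. \tag{12}$$

We also have $\Pi_G\psi_s^\circ=B(\tau_s)Z_s$. Combining this with (2), (4) and (12) gives

$$\sigma_{s+1}Z_{s+1}=B(\tau_s)Z_s+\sqrt\delta\,\mathcal G\bar\psi_s+O(\delta+b_s+b_{s+1}). \tag{13}$$

It follows that

$$\sigma_{s+1}=B(\tau_s)+O(\sqrt\delta),\qquad\|Z_{s+1}-Z_s\|\le C\sqrt\delta. \tag{14}$$

By (8), $\|Z_{s+1}-Z_0\|\le C\theta$. This proves the first two bounds in (10).

For the third, note that $\langle Z_0,\psi_s\rangle=\langle Z_0,f_{s+1}\rangle\le\alpha_{s+1}+b_{s+1}$. Substituting in (11) gives $\beta_{s+1}\le\beta_s+C\delta$. Summing over rounds and using (8), we get $\beta_{s+1}\le C\theta\sqrt\delta$. This closes the induction and proves

$$b_s\le C\theta\sqrt\delta,\qquad\|Z_s-Z_0\|\le C\theta\qquad(s\le t+1). \tag{15}$$

**Part 2: Reduction to one estimate.** For $r\le t$, (12) shows that $\langle S,\psi_r\rangle$ and $\langle S',\psi_r\rangle$ are $O(\tau_r+b_r)=O(\tau_t)$. Taking inner products in (2), and using (9) and (15), we obtain

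$$\sigma_{t+1}\tau_{t+1}=\langle S,\psi_t\rangle+O(\theta D),\qquad|\tau_s'|\le C\theta D\quad(s\le t). \tag{16}$$

It now suffices to prove

$$|\langle S,\psi_t-\psi_t^\circ\rangle|\le C\theta D. \tag{17}$$

Indeed, (9), (14), (16) and (17) give

$$\tau_{t+1}=\frac{A(\tau_t)+O(\theta D)}{B(\tau_t)+O(\sqrt\delta)}=\tau_t+D+O(\theta D).$$

If $\tau_t\ge\theta$, then (9) gives $\sqrt\delta\le CD$, and (17) follows from (12) and (15).

**Part 3: The weak-signal case.** Suppose that $\tau_t<\theta$. For $s\le t$, the bounds (15) show that $\psi_s$ and $\operatorname{sgn}Z_0$ disagree with probability $O(\theta)$. Hence

$$\|\bar\psi_s-\bar\psi_0\|=O(\sqrt\theta),\qquad\|\bar\psi_0\|^2=1-2/\pi+O(\sqrt\theta).$$

Put $v=\sqrt{\pi/2}\,\mathcal G\bar\psi_0$. Then $v\perp Z_0$, so $\langle v,Z_s\rangle=O(\theta)$. Also $B(\tau_s)=\sqrt{2/\pi}+O(\theta)$. Normalizing (13) therefore gives

$$Z_{s+1}-Z_s=\sqrt\delta\,\big(v+O(\sqrt\theta)\big),\qquad\|v\|^2=\pi/2-1+O(\sqrt\theta).$$

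Let $W=\langle v,Z_t\rangle Z_t-v$. Since $\pi/2-1>1/2$, for small $\theta$ we have

$$W\perp Z_t,\qquad\|W\|\le1,\qquad\langle W,Z_s\rangle\ge\tfrac12(t-s)\sqrt\delta.$$

Condition on $(Y,N)$, and put $\xi_s=\tau_sS+\tau_s'S'$. The earlier rounds of the lemma give $|\tau_t-\tau_s|\le CD(t-s)$. Together with (9), (14) and (16), this yields

$$|\xi_s-\xi_t\langle Z_s,Z_t\rangle|\le C(1+|N|)\,D\,(t-s).$$

Apply Lemma 5 with

$$\chi(x)=\chi_t(\sigma_0x_0,\dots,\sigma_tx_t),\qquad b=b_t/\sigma_t,\qquad L=C(1+|N|)D/\sqrt\delta.$$

Here $|\xi_t|\le CL$ by (9) and (16). Using (15), we conclude that

$$\big|\mathbb E[\psi_t-\operatorname{sgn}F_t\mid Y,N]\big|\le C\theta D(1+|N|).$$

Replacing $\operatorname{sgn}F_t$ by $\psi_t^\circ$ changes this conditional mean by at most $|\tau_t'S'|$. Multiplying by $S$ and integrating proves (17). ∎

Let $r_t=\langle Y,f_t\rangle/\|f_t\|=\rho\langle S,f_t\rangle/\|f_t\|$. By Lemma 6 and (8), there is a first round $T\le C(\rho\varepsilon)^{-2}$ with $\tau_T>M$. If $T>0$, then $f_T=\sigma_T(\tau_TS+Z_T)+O(\sqrt\delta)$ with $\sigma_T\ge c_0$. If $T=0$, the same identity holds without error. In both cases,

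$$r_T\ge(1-\kappa/2)\rho.$$

### B.3 The Iterates Stay Near the Ceiling

The ratio $\ell_t=\mathbb E|f_t|/\|f_t\|$ never decreases, because

$$\ell_t=\frac{\langle f_{t+1},f_t\rangle}{\|f_t\|}\le\|f_{t+1}\|=\frac{\langle\psi_t,f_{t+1}\rangle}{\|f_{t+1}\|}\le\ell_{t+1}.$$

Replace each $V_j$ by $G_j$ in $f_t/\|f_t\|$. This preserves the norm and the inner product with $Y$, and it moves the variable by at most $\sqrt{2\delta}$. Therefore

$$|\ell_t-\mathcal E(r_t)|\le\sqrt{2\delta},\qquad\mathcal E(r):=\mathbb E\big|rY+\sqrt{1-r^2}Z\big|.$$

The function $\mathcal E$ is even. For $0\le r<1$ and $u=r/\sqrt{1-r^2}$,

$$\mathcal E'(r)=\int_{-u}^ux^2\varphi(x)\,dx\ge r^3/7.$$

It follows that $r_t^4\ge r_T^4-80\sqrt\delta$ for all $t\ge T$. By (6), $|r_t|\ge(1-\kappa)\rho$ when $\theta$ is small.

The sign of $r_t$ cannot change. Two unit vectors whose $S$-components are at least $3/4$ and at most $-3/4$ have negative inner product, whereas $\langle f_t,f_{t+1}\rangle>0$. Proposition 3 now gives the first statement of Theorem 1.

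### B.4 Exact Recovery

Suppose that $\mathbf P\mathbf y=\mathbf y$. Then $\mathbf P=\mathbf y\mathbf y^\top/n+\mathbf P'$, where $\mathbf P'$ is a uniform projection of rank $k-1$ on $\mathbf y^\perp$.

Take $\delta\le1/400$. For a fixed unit vector $\mathbf v$, concentration on the sphere gives $\|\mathbf P'\mathbf v\|\le1/10$ except with probability $e^{-cn}$, for a universal $c>0$.

Choose a $1/2$-net of the unit sphere on each set of $\lfloor pn\rfloor$ coordinates. These nets can be chosen with at most $(5e/p)^{pn}$ points in total. For a small universal $p$, a union bound shows that with probability tending to one,

$$\|\mathbf P\mathbf v\|^2\le(p+\tfrac1{25})\|\mathbf v\|^2\le\tfrac18\|\mathbf v\|^2$$

for every $\mathbf v$ with at most $pn$ nonzero entries.

Apply the first statement with $\kappa=p/4$. After $O(\varepsilon^{-2})$ rounds, with probability tending to one, $\|\mathbf f_t/\|\mathbf f_t\|-\mathbf y\|^2\le p$. At most $pn$ pseudolabels are then wrong. If $j\le pn$ are wrong, we have

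$$n\|\mathbf f_{t+1}-\mathbf y\|^2=n\|\mathbf P(\operatorname{sgn}\mathbf f_t-\mathbf y)\|^2\le j/2.$$

Each mistake in the next round contributes at least one to the left side. The number of mistakes therefore halves until it is zero, and the next refit returns $\mathbf y$. ∎

## Appendix C: Proof of Theorem 2

Fix decompositions (2), and define

$$\mathcal F_t=\operatorname{span}(F_0,\dots,F_t),\qquad\mathcal K_t=\operatorname{span}(f_0,\dots,f_t,\psi_0,\dots,\psi_{t-1}).$$

The space $\mathcal K_t$ contains $\mathcal F_t$ and is invariant under $P$. By (2), the variables $\psi_0,\dots,\psi_t$ are functions of $F_0,\dots,F_t$.

Let $q_t$ now denote the squared norm of the projection of $Y$ onto $\mathcal F_t$. We prove by induction that $q_t\le2\varepsilon^2$ and $S,S'\notin\mathcal K_t$. Both statements hold at $t=0$.

**Part 1: Nonlinear processing gains little.** Let $R$ be the residual of $Y$ after projection onto $\mathcal F_t$, so that $\|R\|^2=1-q_t$. Put $\eta=q_t/(1-q_t)$. The space $\mathcal F_t$ is spanned by one variable of the form $H=\eta Y+\sqrt\eta Z$ and by Gaussians independent of $(Y,H)$. The posterior mean of $Y$ is thus $\tanh H$.

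Write its mean squared error as $1-q_t-\Delta$. Then $\Delta$ is the squared distance from $\tanh H$ to $\mathcal F_t$. Since $q_t\le0.08$,

$$\Delta\le\|\tanh H-H\|^2\le\frac{\mathbb EH^6}9=\frac{15\eta^3+45\eta^4+15\eta^5+\eta^6}9\le3q_t^3.$$

Consequently,

$$\Xi:=\frac1{1-q_t-\Delta}-\frac1{1-q_t}\le4q_t^3\le32\varepsilon^6.$$

Let $\mathcal M$ be the span of the residuals of $\psi_0,\dots,\psi_t$ after projection onto $\mathcal F_t$, and take $\psi\in\mathcal M$. Elements of $\mathcal L$ orthogonal to both $Y$ and $\mathcal F_t$ are centered Gaussians independent of $\psi$. Hence $\psi=\lambda R+\bar\psi$ for a scalar $\lambda$.

No estimator beats the posterior mean, so

$$\min_z\|R-z\psi\|^2\ge1-q_t-\Delta>0.$$

If $\bar\psi=0$, this forces $\lambda=0$. Otherwise the minimum equals $(\|R\|^{-2}+\lambda^2/\|\bar\psi\|^2)^{-1}$. In both cases,

$$\lambda^2\le\Xi\,\|\bar\psi\|^2. \tag{18}$$

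**Part 2: The signal is not recovered in one jump.** If index $t+1$ is omitted, some $\psi\in\mathcal M$ with coefficient one on $\psi_t$ has $\bar\psi=0$. By (18), $\psi=0$. Thus $\psi_t\in\mathcal K_t$ and $\mathcal K_{t+1}=\mathcal K_t$.

Otherwise, $\psi_t$ and $f_{t+1}$ have linearly independent components in $\operatorname{span}(U_{t+1},G_{t+1})$. That plane is orthogonal to $\mathcal K_t$, $S$ and $S'$. In either case, $S,S'\notin\mathcal K_{t+1}$.

**Part 3: The recursion.** For $X\in\{S,S'\}$, let $\hat X$ be its projection onto $\mathcal K_{t+1}$, and put $p_X=\|\hat X\|^2<1$. This projection commutes with $P$. Hence $\hat S$ lies in the range of $P$, $\hat S'$ lies in its kernel, and

$$\langle X-\hat X,R\rangle=\langle X-\hat X,Y\rangle=\langle X,Y\rangle(1-p_X).$$

Since $\mathcal K_{t+1}=\mathcal F_{t+1}+\mathcal M$, we can write $\hat X=F+\psi$ with $F\in\mathcal F_{t+1}$ and $\psi=\lambda R+\bar\psi\in\mathcal M$. The relation $\langle X-\hat X,\psi\rangle=0$ becomes

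$$\|\bar\psi\|^2=\lambda\langle X,Y\rangle(1-p_X).$$

By (18), the nonlinear part of $\hat X$ therefore satisfies

$$\|\hat X-\Pi\hat X\|^2\le\Xi\,\langle X,Y\rangle^2(1-p_X)^2. \tag{19}$$

We can also compute the left side. Since $S-\hat S\perp f_0$,

$$\hat S=p_SS+\tau_0(1-p_S)G_0+\sum_jc_jV_j.$$

Its nonlinear part has squared norm

$$\delta\sum_jc_j^2=\delta\big[p_S(1-p_S)-\tau_0^2(1-p_S)^2\big].$$

Similarly, $\hat S'-p_{S'}S'$ is a combination of the variables $\sqrt{1-\delta}\,U_j-\sqrt\delta\,G_j$. Its nonlinear part has squared norm $(1-\delta)p_{S'}(1-p_{S'})$. Substituting in (19), and using $\delta\le1/2$, gives

$$\frac{p_S}{1-p_S}\le\tau_0^2+\frac{\rho^2\Xi}\delta,\qquad p_{S'}\le2\Xi.$$

The map $x\mapsto x/(1+x)$ is increasing and 1-Lipschitz on $[0,\infty)$, so

$$\rho^2p_S\le\varepsilon^2+\frac{\rho^4\Xi}{\delta}\le\varepsilon^2\left(1+\frac{32(\rho\varepsilon)^4}\delta\right). \tag{20}$$

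Thus

$$q_{t+1}\le\rho^2p_S+p_{S'}\le\varepsilon^2(1+0.8+64\varepsilon^4)<2\varepsilon^2,$$

which closes the induction.

Every output lies in the range of $P$ and in some $\mathcal K_{t+1}$. Its squared correlation with $Y$ is therefore at most $\rho^2p_S$. Equation (20) and Proposition 3 finish the proof. ∎

## Appendix D: Calculations for Section 5

**Domain adaptation.** Use the orthonormal basis formed by $w^\star$ and the normalized all-ones direction of the spurious block. In this basis the source class mean is $\mu_S=(\gamma,\sqrt{d_{\rm sp}})$. The source-only classifier of [1] has weights $\mu_S$, so its target score is $\gamma^2Y+\sigma_{\rm sp}\sqrt{d_{\rm sp}}\,Z$.

The augmentations of [1] multiply each coordinate by an independent $\mathrm{Unif}[0,1]$ variable. If $\Sigma_U$ is the pooled second moment, the augmented second moment is

$$\Sigma_A=\tfrac14\Sigma_U+\tfrac1{12}\operatorname{diag}\Sigma_U.$$

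This matrix preserves the plane above. On that plane, as $d_{\rm in}\to\infty$,

$$8\Sigma_A\to\mu_S\mu_S^\top+\tfrac13\operatorname{diag}\big(3\gamma^2+2\sigma_{\rm in}^2,\;4\sigma_{\rm sp}^2+1\big).$$

At full width, the Barlow Twins constraint gives $\Phi^\top\Phi=\Sigma_A^{-1}$. The probe $h_0=\Phi\mu_S$ of [1] then has input weights $\Sigma_A^{-1}\mu_S$. By the Sherman–Morrison formula, the rank-one term changes only their scale. This gives the stated factor $a$, and

$$\varepsilon^{-2}=1+\frac{\sigma_{\rm sp}^2d_{\rm sp}}{a^2\gamma^4}.$$

**Semi-supervised learning.** The unnormalized initial scores are $\mathbf X(\mathbf X^\top\mathbf X/n)^{-1}\bar x$, where $\bar x$ is the label-weighted mean of the labeled examples. They are unchanged by invertible linear maps of the inputs. We may therefore take $x=(y,g)$ with $g\sim\mathcal N(0,I_{k-1})$, and $\bar x=(1,\bar g)$ with $\bar g\sim\mathcal N(0,I/m)$.

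Write the Gaussian columns of $\mathbf X$ as $\mathbf yz^\top+\mathbf H$, where $\mathbf H^\top\mathbf y=0$ and $z\sim\mathcal N(0,I/n)$ is independent of $\mathbf H$. The scores equal

$$\mathbf y+\mathbf H(\mathbf H^\top\mathbf H/n)^{-1}(\bar g-z).$$

By the standard inverse-Wishart identity, the squared norm of the second term is distributed as $n|\bar g-z|^2/\chi^2_{n-k+1}$, with an independent denominator. It converges to $(k/m+\delta)/(1-\delta)$. Hence

$$\varepsilon^{-2}=\frac{1+k/m}{1-\delta}.$$
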